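# Optimal Multi-Party Data Release for Linear Regression under Pure and Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Several parties hold different attributes of the same individuals. Each publishes one differentially private version of its table, and a learner fits a linear regression to the result. Wu et al. (2022) proved that this can be done consistently for bounded data. We determine the sample complexity under their assumptions, up to logarithmic factors, for any number of parties and any division of the attributes. With $d$ features, at most $d_{\max}$ attributes per party and smallest Hessian eigenvalue $\mu$, error $\beta$ takes
$$\tilde\Theta\left(\frac{d\,d_{\max}}{\mu^2\varepsilon^2\beta^2}\right)$$
samples. The upper bound holds even under pure differential privacy. To obtain it, we construct a purely private mechanism for randomly signed sums of arbitrary bounded vectors. It is close in total variation to a Gaussian mechanism whose variance does not depend on the dimension.

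## 1 Introduction

A published dataset can serve analyses that its owners never planned, and differential privacy (DP) limits what it reveals about any one person. Often, however, no single owner has the whole dataset. A laboratory, a pharmacy and an insurer may each record different facts about the same people and be unable to pool them.

Wu et al. (2022) formalized this problem for linear regression. The parties share a random seed, and each publishes once. The label and features may be chosen afterwards. The data need only be bounded, with a nonsingular Hessian. Their main method, RMGM-OLS, mixes the rows with a shared sign matrix before adding Gaussian noise, and its error bound decays as $n^{-1/4}$. Their other method, DGM-OLS, attains $n^{-1/2}$. It pays heavily in the privacy budget and inverts a matrix that is often nearly singular.

Recent work obtains nearly optimal rates for two parties with sub-Gaussian data (Auddy et al., 2026; Zare Moayedi et al., 2026). These results leave the original problem open. A bounded row can have squared sub-Gaussian parameter $K^2$ of order $d$. Also, $d_{\max}$ is comparable to $d$ whenever there are two parties, so two-party rates cannot show the effect of the partition.

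We give three results for the original problem, compared with earlier ones in Table 1.

1. A change to the number of mixed rows and to the training step improves both theorems of Wu et al. The estimated Hessian stays bounded away from singularity with high probability (Theorem 1).
2. For every bounded dataset, the Gaussian release can be simulated under pure DP at a polylogarithmic cost (Theorem 2 and Corollary 1).
3. A lower bound holds for every partition and every position of the label (Theorem 3). It matches Theorem 1 in $d$, $d_{\max}$, $\mu$, $\varepsilon$, $\beta$ and the confidence level, up to one factor $\log(1/\delta)$.

| Method | Parties | Data | Privacy | Sufficient $n$ |
|---|---|---|---|---|
| DGM-OLS | any | bounded | approximate | $C_{\mathcal P}\,d^2d_{\max}^2/(\varepsilon^4\beta^2)$ |
| RMGM-OLS | any | bounded | approximate | $C_{\mathcal P}\,d^3d_{\max}/(\varepsilon^2\beta^4)$ |
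| Auddy et al., several parallel rounds | two | well-conditioned sub-Gaussian linear model | approximate | $d^2/(\varepsilon^2\beta^2)$ |
| Zare Moayedi et al., plug-in | two | $K$-sub-Gaussian | pure | $K^4(1+\lVert w^*\rVert^2)d^2/(\mu^2\varepsilon^2\beta^2)$ |
| This paper | any | bounded | pure or approximate | $d\,d_{\max}/(\mu^2\varepsilon^2\beta^2)$, also necessary |

*Table 1. Sample sizes for error $\beta$ at constant confidence, omitting logarithms. The factor $C_{\mathcal P}$ depends on the distribution. Section 6 derives the fourth row.*

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|u\|_A^2=u^\top Au$, and $\|u\|_0$ for the number of nonzero entries of $u$. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $0<\varepsilon\le1$.

**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
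$$\mathbb P[\mathcal M(D)\in S]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in S]+\delta$$
for all events $S$ and all $D,D'$ that differ in one row. The case $\delta=0$ is *pure* DP. The mechanism is $(\varepsilon^2/2)$-zCDP (zero-concentrated DP) if the Rényi divergence of each order $a>1$ between these two output laws is at most $a\varepsilon^2/2$.

For $0<\delta<1$, put $\sigma_{\varepsilon,\delta}=\sqrt{2\log(1.25/\delta)}/\varepsilon$.

**Lemma 1** (Dwork and Roth, 2014; Bun and Steinke, 2016). *Let a function have $\ell_2$ sensitivity $S$. Adding $\mathcal N(0,\tau^2I)$ noise to it is $(\varepsilon,\delta)$-DP if $\tau\ge S\sigma_{\varepsilon,\delta}$, and $(\varepsilon^2/2)$-zCDP if $\tau\ge S/\varepsilon$.*

We also use three standard concentration inequalities.

**Lemma 2.** *Let $z_1,\dots,z_N$ be i.i.d. in $\mathbb R^p$ and let $t\ge1$. Each conclusion below holds with probability at least $1-e^{-t}/4$.*

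*(a) (Tropp, 2012.) If $\mathbb Ezz^\top=I$, $\|z\|^2\le\kappa$ and $N\ge C\kappa(t+\log p)$, then $\frac12I\preceq\frac1N\sum_i z_iz_i^\top\preceq2I$.*

*(b) (Pinelis, 1994.) If $\mathbb Ez=0$, $\|z\|\le M$ and $\mathbb E\|z\|^2\le V$, then $\|\frac1N\sum_i z_i\|\le C(\sqrt{Vt/N}+Mt/N)$.*

*(c) (Vershynin, 2018, Theorem 4.6.1.) If $\mathbb Ezz^\top=I$, $\mathbb Ee^{\langle u,z\rangle}\le e^{\|u\|^2/2}$ for all $u$, and $N\ge p+t$, then $\|\frac1N\sum_i z_iz_i^\top-I\|\le C\sqrt{(p+t)/N}$.*

## 3 Notation and Problem Setup

The model is that of Wu et al. (2022), with the smallest eigenvalue made explicit.

**Notations.** There are $m\ge2$ parties. Party $j$ holds $D^j\in\mathbb R^{n\times d_j}$, where $d_j\ge1$. The joint table is $D=[D^1,\dots,D^m]\in\mathbb R^{n\times(d+1)}$, and $d_{\max}=\max_jd_j$. Any column may serve as the label. After reordering the columns, we write a row as $(x,y)$.

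**Assumption 1.** The rows are i.i.d. from a distribution $\mathcal P$ on $[-1,1]^{d+1}$.

**Assumption 2.** $H:=\mathbb E[xx^\top]\succeq\mu I$ for some $\mu>0$.

Let $\mathfrak P_\mu$ be the class of such distributions. Necessarily $\mu\le1$. No linear model for $y$ is assumed.

**Dataset release algorithm.** A shared random variable $B$ is drawn independently of the data. Party $j$ computes its release from $D^j$, $B$ and its own random bits. The releases together form $D^{\rm pub}$.

**Privacy constraint.** For every value of $B$, each party's release must be differentially private as a function of its table.

**Utility target.** Let $L(w)=\mathbb E(w^\top x-y)^2$, with minimizer $w^*=H^{-1}\mathbb E[xy]$. We seek an estimate $\hat w$ such that
$$\mathbb P\big[\|\hat w-w^*\|>\beta\big]\le e^{-t}\qquad\text{for every }\mathcal P\in\mathfrak P_\mu. \tag{1}$$

## 4 Methodology

We first give an efficient method based on Gaussian noise. We then replace its release step by a purely private one and keep the training step. Proofs are in the Appendix.

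### 4.1 De-biased Random Mixing (DRM-OLS)

> **Algorithm 1: DRM-OLS**, with parameters $k$ and $\tau$.
>
> **Dataset Release**
> 1. Share $B\in\{\pm1\}^{k\times n}$ with independent uniform entries.
> 2. Party $j$ publishes $BD^j/\sqrt k+R^j$, where $R^j$ has independent $\mathcal N(0,\tau^2)$ entries.
>
> **Training Algorithm**
> 1. Write $D^{\rm pub}=[X^{\rm pub},Y^{\rm pub}]$ and set $\lambda=k\tau^2/n$.
> 2. Compute $\hat H=\frac1n(X^{\rm pub})^\top X^{\rm pub}-\lambda I$.
> 3. Return $\hat w=\hat H^{-1}\frac1n(X^{\rm pub})^\top Y^{\rm pub}$, or $0$ if $\hat H$ is singular.

**Dataset release algorithm.** This is the RMGM release of Wu et al., which we will run with a much larger $k$. For each $B$, the map $D^j\mapsto BD^j/\sqrt k$ has sensitivity at most $2\sqrt{d_{\max}}$. By Lemma 1, $\tau^2=4d_{\max}\sigma_{\varepsilon,\delta}^2$ gives $(\varepsilon,\delta)$-DP, and $\tau^2=4d_{\max}/\varepsilon^2$ gives $(\varepsilon^2/2)$-zCDP.

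**Training algorithm.** The noise shifts the expected Gram matrix by $\lambda I$. RMGM-OLS leaves this shift in place, so it needs $k=o(n)$. DGM-OLS subtracts a shift, but without mixing that shift is $\tau^2I$, far larger than the smallest eigenvalue of $H$. We mix until $\lambda$ is about $\mu$ and then subtract.

**Theorem 1.** *Let $\mathcal P\in\mathfrak P_\mu$, $t\ge1$ and $\tau>0$, and put*
$$\mathcal E=\Big(1+\frac\lambda\mu\Big)^2\frac{d+t}{k}+\frac{dt}{\mu n}.$$

*(a) If $\mathcal E\le c$ and $n\ge Cd\log(d)/\mu$, then with probability at least $1-e^{-t}$,*
$$\hat H\succeq H/4\qquad\text{and}\qquad\mu\|\hat w-w^*\|^2\le L(\hat w)-L(w^*)\le C\mathcal E.$$

*(b) If $k=\lceil\mu n/\tau^2\rceil$ and $0<\beta\le1$, then (1) holds whenever*
$$n\ge C\left(\frac{(d+t)\tau^2+dt}{\mu^2\beta^2}+\frac{d\log d}{\mu}\right). \tag{2}$$

**Comparison with RMGM-OLS and DGM-OLS.** Take $\tau^2=4d_{\max}\sigma_{\varepsilon,\delta}^2$ and $\delta\le1/d$, so that the last term of (2) is absorbed. Once $n\ge Cd\,d_{\max}\sigma_{\varepsilon,\delta}^2/(\mu\beta)^2$, we obtain
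$$\mathbb P\big[\|\hat w-w^*\|>\beta\big]\le\exp\left(-\frac{c\,n\mu^2\beta^2}{d_{\max}\sigma_{\varepsilon,\delta}^2+d}\right).$$
Up to logarithms and factors depending on $\mathcal P$, the exponents of Wu et al. are
$$\frac{\sqrt n\,\beta^2}{d^{3/2}d_{\max}^{1/2}\sigma_{\varepsilon,\delta}}\ \text{ for RMGM-OLS},\qquad \frac{n\beta^2}{d^2d_{\max}^2\sigma_{\varepsilon,\delta}^4}\ \text{ for DGM-OLS}.$$

**Unknown tasks.** Theorem 1 applies to any subset of the released columns, with $d$ and $\mu$ taken for that subset. The parties need not know $\mu$. By part (a), the choice $k=\lceil n/\tau^2\rceil$ gives (2) with $\mu^3$ in place of $\mu^2$. Alternatively, they can split the rows into $O(\log n)$ equal groups and use $k=1,2,4,\dots$ on successive groups. A learner who has a bound $\mu$ for its task picks a group with $\mu\le\lambda\le2\mu$. One release then serves every $\mu$, at the cost of a factor $O(\log n)$ in (2).

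### 4.2 Pure Random Mixing (PRM-OLS)

For worst-case sums of many unit vectors in $\mathbb R^N$, pure DP requires squared error of order $N/\varepsilon^2$ per coordinate, by the packing argument of Hardt and Talwar (2010). We show that random signs remove the factor $N$, even when the signs are public.

**A mechanism for signed sums.** Up to an additive constant, the log-density of $\mathcal N(\eta\sum_iv_i,I)$ at $z$ is
$$-\tfrac12\Big\|z-\eta\sum_iv_i\Big\|^2=\inf_u\Big\{\tfrac12\|u\|^2-\langle u,z\rangle+\sum_i\eta\langle u,v_i\rangle\Big\}.$$
The minimizer $u$ is the noise vector. Its inner products with unit vectors $v_1,\dots,v_n$ are typically $O(\sqrt{\log n})$, however these vectors are arranged. We therefore clip these inner products and charge a penalty for each one that is clipped.

Write $\operatorname{clip}_T(r)=\max\{-T,\min\{r,T\}\}$ and $\operatorname{soft}_T(r)=r-\operatorname{clip}_T(r)$. Given a noise level $\varsigma$ and a tolerance $\gamma$, set
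$$\eta=1/\varsigma,\qquad T=2\sqrt{\log(8n/\gamma)},\qquad\psi(r)=\eta\operatorname{clip}_T(r)+\tfrac\varepsilon4\mathbf 1\{|r|>T\},$$
$$q_v(z)=\inf_u\Big\{\tfrac12\|u\|^2-\langle u,z\rangle+\sum_{i=1}^n\psi(\langle u,v_i\rangle)\Big\}. \tag{3}$$
The mechanism $\mathcal M(v_1,\dots,v_n)$ draws $z$ with density proportional to $e^{q_v(z)}$ and returns $\varsigma z$.

**Theorem 2.** *Let $n\ge2$, $0<\gamma\le1/2$ and*
$$\varsigma^2\ge C\left(\frac{\log(n/\gamma)}{\varepsilon^2}+\frac{\log^3n}{\varepsilon}\right). \tag{4}$$
*In every dimension $N$, the mechanism $\mathcal M$ is $(\varepsilon,0)$-DP on $n$-tuples from the unit ball of $\mathbb R^N$. For every such tuple and independent uniform signs $\xi_i$,*
$$\mathbb E_\xi\operatorname{TV}\Big(\mathcal M(\xi_1v_1,\dots,\xi_nv_n),\ \mathcal N\Big(\sum_i\xi_iv_i,\ \varsigma^2I\Big)\Big)\le\gamma.$$

**Dataset release algorithm.** The matrix $BD^j$ is a sum with one term per individual, and the columns of $B$ supply the random signs.

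> **Algorithm 2: PRM-OLS**, with parameters $k$, $\varepsilon$ and $t\ge1$.
>
> **Dataset Release**
> 1. Share $B$ as in Algorithm 1. Set $\gamma=e^{-t}/m$ and take equality in (4).
> 2. Party $j$ forms the outer products $v_i=B_{\cdot i}D^j_i/\sqrt{kd_{\max}}\in\mathbb R^{k\times d_j}$.
> 3. It publishes $\sqrt{d_{\max}}\,\mathcal M(v_1,\dots,v_n)$, using the Frobenius inner product.
>
> **Training Algorithm**
> As in Algorithm 1, with $\tau^2=d_{\max}\varsigma^2$.

**Corollary 1.** *For every $B$, each release in Algorithm 2 is $(\varepsilon,0)$-DP. Theorem 1 holds for Algorithm 2 with failure probability $2e^{-t}$ and*
$$\tau^2=Cd_{\max}\left(\frac{t+\log(mn)}{\varepsilon^2}+\frac{\log^3n}{\varepsilon}\right).$$

## 5 Lower Bound

The next theorem allows messages of any form and any estimator. The regression task may be known in advance, and only one party has to be private.

**Theorem 3.** *Fix a partition, a label, and a party that holds $p\ge1$ features. Let $\mu\le1/32$, $0<\beta\le1/12$ and $t\ge3$. Suppose that, for every $B$, this party's release is $(\varepsilon,\delta)$-DP with $\delta\le\mu\varepsilon^2/p$, or is $(\varepsilon^2/2)$-zCDP. Let the learner see this release, $B$, and the raw tables of all other parties. If (1) holds, then*
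$$n\ge c\,\frac{(d+t)\,p/\varepsilon^2+dt}{\mu^2\beta^2}. \tag{5}$$

When the private party holds few of the features, the proof makes about $d$ coefficients depend on one of its $p$ columns. The party's own data do not reveal which column this is, so its release has to serve all $p$. The informative part of its row is nonzero with probability of order $\mu$, which produces the factor $\mu^{-2}$.

**Comparison with the upper bounds.** Some party always holds $p\ge d_{\max}/2$ features. In the parameter range of Theorem 3, the sample complexity is therefore
$$\frac{(d+t)\,d_{\max}/\varepsilon^2+dt}{\mu^2\beta^2}$$
up to the following factors:

- a universal constant under zCDP, provided $\mu\beta^2\log d\le d_{\max}/\varepsilon^2$;
- $O(\log(1/\delta))$ under approximate DP with $\delta\le\mu\varepsilon^2/d$;
- $O(t+\log n+\varepsilon\log^3n)$ under pure DP.

**Protecting a whole row.** One may instead require the joint release to be $(\varepsilon,\delta)$-DP when an individual's attributes change at all parties at once. Algorithm 1 achieves this with $\tau^2=4(d+1)\sigma_{\varepsilon,\delta}^2$. For the converse, merge the parties into two nonempty groups and apply Theorem 3 to the group with at least $d/2$ features. At constant confidence and for $0<\delta\le\mu\varepsilon^2/d$, the sample complexity is then $d^2/(\mu\varepsilon\beta)^2$ for every partition, up to $O(\log(1/\delta))$.

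## 6 Related Work

**Differentially private dataset release.** The model, the shared sign matrix and the subtraction of the noise covariance all appear in Wu et al. (2022), who use the last two in separate algorithms. Algorithm 1 combines them. Its analysis uses relative-error embeddings, as is usual for sketched least squares (Sarlós, 2006). Single-party methods such as that of Sheffet (2017) derive privacy from a secret projection, which cannot be shared here.

**Private estimation from vertically partitioned data.** Chakraborty et al. (2025) estimate a scalar correlation from noisy batch means. Balancing aggregation against noise in that way is the scalar counterpart of our choice of $k$.

Auddy et al. (2026) study a fixed two-party regression with sub-Gaussian, well-conditioned covariates and independent noise. With equal budgets, their squared error is $\tilde\Theta(d^2/(n\varepsilon^2))$ when the parties speak in parallel over several rounds. It is $\tilde\Theta(d/(n\varepsilon^2))$ when one party may answer the other about the same individuals. Both procedures use feedback, which a single release does not have.

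The closest work is by Zare Moayedi et al. (2026). For two parties with $K$-sub-Gaussian data, they show that $\tilde\Theta(K^4d^2/(\varepsilon\alpha)^2)$ samples give covariance error $\alpha$ in operator norm under pure DP. For centered data and $\alpha\le\mu/2$, the plug-in regression estimate has error at most $2\alpha\sqrt{1+\|w^*\|^2}/\mu$. This gives the fourth row of Table 1. For two parties with $K$ and $\mu$ of constant order, our rate agrees with theirs up to logarithms. Our gains concern general bounded data, general conditioning and general partitions.

**Pure privacy with Gaussian accuracy.** The mechanism $\mathcal M$ is an exponential mechanism (McSherry and Talwar, 2007). The idea of clipping per-record inner products and comparing with a Gaussian in total variation appears in the Q-GEM of Zare Moayedi et al. Q-GEM clips inner products with the output. For $n$ independent centered $K$-sub-Gaussian records in $\mathbb R^N$, it simulates noise of variance $\tilde O(K^2(N/\varepsilon^2+n))$. For unit vectors, $K$ can be of order one. Clipping in the dual variable of (3) is what lets Theorem 2 cover arbitrary vectors with no dependence on $N$. The general purification method of Lin et al. (2025) needs $\delta$ to be exponentially small in the output dimension.

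**Proof techniques.** Lemma 3 follows the chaining of Srebro et al. (2010), with the perceptron covers of Zhang (2002). Lemma 4 is in the spirit of bounds on the Wills functional (Vitale, 1996). Fixed marginals with a rank-one cross-covariance also drive the covariance lower bound of Zare Moayedi et al. Our reduction to one row is a standard tensorization (see Hadar et al., 2019). Lemma 5 is a local-privacy information bound of the kind in Duchi et al. (2018), proved by a correlation argument as in Dwork et al. (2015). The term $dt$ in (5) comes from a rare-point construction, as in Shamir (2015).

## 7 Conclusion

For bounded data, the sample complexity of multi-party data release for linear regression is $d\,d_{\max}/(\mu\varepsilon\beta)^2$ up to logarithmic factors. Random mixing attains it under both approximate and pure DP.

**Future work.** We do not know whether the remaining logarithmic factors are necessary. Algorithm 1 runs in polynomial time, but we have no efficient sampler for Algorithm 2, whose score involves a nonconvex minimization.

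## A Proofs of Useful Lemmas

In Lemmas 3 and 4, $v_1,\dots,v_n$ lie in the unit ball of $\mathbb R^N$, $n\ge2$ and $0<\gamma\le1/2$.

**Lemma 3.** *Let $\phi_i:\mathbb R\to\mathbb R$ be 1-Lipschitz with $\phi_i(0)=0$, and put $a(h)=(\phi_i(\langle h,v_i\rangle))_{i\le n}$. With probability at least $1-\gamma/4$ over uniform $\xi\in\{\pm1\}^n$, every $h$ with $1\le\|h\|\le n$ satisfies*
$$\langle\xi,a(h)\rangle\le\Lambda\|h\|\sqrt{\|a(h)\|_0},\qquad\text{where }\Lambda^2=C\big(\log^3n+\log(1/\gamma)\big).$$

*Proof.* Let $\ell=\lceil\log_2n\rceil$ and $s=\|a(h)\|_0$. Let $\rho\in\{1,2,4,\dots,2^\ell\}$ be the least power of two with $\rho\ge\|h\|$. Put $r_l=\rho2^{-l}$ for $0\le l\le\ell$.

Construct $h_l$ as follows. Start at $h'=0$. While some $i$ has $|\langle h-h',v_i\rangle|>r_l$, add $r_l\operatorname{sgn}(\langle h-h',v_i\rangle)v_i$ to $h'$. Each step lowers $\|h-h'\|^2$ by more than $r_l^2$, so there are at most $4^l$ steps. The endpoint $h_l$ satisfies $\|a(h_l)-a(h)\|_\infty\le r_l$. Given $\rho$, it lies in a fixed set of at most $(2n+1)^{4^l}$ points. Also $h_0=0$.

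Put $a^{(l)}=\operatorname{soft}_{r_l}(a(h_l))$, applied entrywise. This vector vanishes wherever $a(h)$ does, and $\|a^{(l)}-a(h)\|_\infty\le2r_l$. Hence $a^{(0)}=0$ and
$$\|a^{(l)}-a^{(l-1)}\|\le6r_l\sqrt s.$$
Given $(\rho,l)$, this increment takes at most $(2n+1)^{2\cdot4^l}$ values, from a set that does not depend on $\xi$. Set
$$x_l=2\cdot4^l\log(2n+1)+\log\big(4(\ell+1)^2/\gamma\big).$$
Apply Hoeffding's inequality and a union bound over $\rho$, $l$ and these values. With probability at least $1-\gamma/4$, every possible increment $b$ at level $l$ has $\langle\xi,b\rangle\le\|b\|\sqrt{2x_l}$. On this event,
$$\langle\xi,a(h)\rangle\le2r_\ell s+\sum_{l=1}^\ell6r_l\sqrt{2sx_l}\le C\rho\sqrt s\Big(\ell\sqrt{\log n}+\sqrt{\log(n/\gamma)}\Big).$$
Here we used $r_\ell\le\rho/n$ and $s\le n$. Finally, $\rho\le2\|h\|$. ∎

**Lemma 4.** *Let $T=2\sqrt{\log(8n/\gamma)}$ and $\mathcal K=\{u:|\langle u,v_i\rangle|\le T\text{ for all }i\}$. Then*
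$$(2\pi)^{-N/2}\int\exp\Big(\inf_{u\in\mathcal K}\big\{\tfrac12\|u\|^2-\langle u,g\rangle\big\}\Big)\,dg\le e^{\gamma/2}.$$

*Proof.* Fix $g$. Let $b$ minimize the coercive function
$$\tfrac12\Big\|g-\sum_ib_iv_i\Big\|^2+\tfrac{3T}4\|b\|_1$$
over the lattice $\frac T2\mathbb Z^n$, and put $u=g-\sum_ib_iv_i$. Changing $b_i$ by $\pm T/2$ cannot lower this function, so
$$|\langle u,v_i\rangle|\le\tfrac{3T}4+\tfrac T4=T.$$
If $b_i\ne0$, moving it one step toward zero cannot lower the function either. This gives
$$\operatorname{sgn}(b_i)\langle u,v_i\rangle\ge\tfrac{3T}4-\tfrac T4=\tfrac T2.$$
Thus $u\in\mathcal K$, and
$$\tfrac12\|u\|^2-\langle u,g\rangle=-\tfrac12\|u\|^2-\sum_ib_i\langle u,v_i\rangle\le-\tfrac12\Big\|g-\sum_ib_iv_i\Big\|^2-\tfrac T2\|b\|_1.$$
Bound the exponential of the right side by its sum over all lattice points $b$, and integrate term by term. The expression in the lemma is then at most
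$$\Big(\sum_{j\in\mathbb Z}e^{-T^2|j|/4}\Big)^n\le\big(1+4e^{-T^2/4}\big)^n\le e^{\gamma/2},$$
because $e^{-T^2/4}=\gamma/(8n)$. ∎

For the lower bound we use the convention $\operatorname{sgn}0=0$. For independent uniform signs $\omega_l$, define
$$b_r=\mathbb E\Big[\omega_1\operatorname{sgn}\sum_{l\le r}\omega_l\Big]=\frac1r\,\mathbb E\Big|\sum_{l\le r}\omega_l\Big|.$$
The Khintchine inequality (Szarek, 1976) gives $(2r)^{-1/2}\le b_r\le r^{-1/2}$. Let $\pi_\nu$ be the law of a vector that is $0$ with probability $1-\nu$ and is otherwise uniform on $\{\pm1\}^p$.

**Lemma 5.** *Let $\zeta\sim\pi_\nu$, and let $Z$ be the output of an $(\varepsilon,\delta)$-DP mechanism on the single record $\zeta$. Let $f$ be drawn uniformly and independently from one of the families*
$$\{\zeta\mapsto\zeta_J:\ J\in[p]\},\qquad\{\zeta\mapsto\operatorname{sgn}\langle\theta,\zeta\rangle:\ \theta\in\{\pm1\}^p\}.$$
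*Put $M_f(Z)=\mathbb E[f(\zeta)\mid Z]$ for each fixed $f$. Then*
$$A:=\mathbb E_f\mathbb E_ZM_f(Z)^2\le4\nu^2\varepsilon^2/p+4\nu\delta.$$
*Under $(\varepsilon^2/2)$-zCDP the same bound holds with $\delta=0$.*

*Proof.* Define $\Phi(\zeta,z)=\mathbb E_f[f(\zeta)M_f(z)]$. Then $|\Phi|\le1$ and $\Phi(0,z)=0$. We first show that, for every $z$,
$$\mathbb E_{\zeta\sim\{\pm1\}^p}\Phi(\zeta,z)^2\le\tfrac1p\,\mathbb E_fM_f(z)^2. \tag{6}$$
For the first family, this follows from orthonormality of the coordinates.

For the second family, $\Phi(\cdot,z)$ is the convolution on the cube of $\theta\mapsto M_{f_\theta}(z)$ with $\varphi(\zeta)=\operatorname{sgn}\sum_l\zeta_l$. The function $\varphi$ has mean zero. Its discrete derivative $\partial_l\varphi$ is nonnegative and has mean $b_p$. For $l\in S$, its Fourier coefficient therefore satisfies
$$|\hat\varphi(S)|\le\mathbb E|\partial_l\varphi|=b_p\le p^{-1/2}.$$
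Parseval's identity gives (6).

Let $Q_\zeta$ be the law of $Z$ given $\zeta$, and let $Q$ be its marginal law. By averaging, $Q_\zeta$ and $Q$ satisfy the DP inequality in both directions. Apply it to the positive and negative parts of $\Phi(\zeta,\cdot)$ to get
$$\mathbb E_{Q_\zeta}\Phi-\mathbb E_Q\Phi\le(e^\varepsilon-1)\mathbb E_Q|\Phi|+2\delta\le2\varepsilon\sqrt{\mathbb E_Q\Phi^2}+2\delta. \tag{7}$$
Under zCDP, convexity gives $\chi^2(Q_\zeta\|Q)\le e^{\varepsilon^2}-1\le2\varepsilon^2$. Cauchy–Schwarz then yields the final bound in (7) with $\delta=0$.

Now average over $\zeta\sim\pi_\nu$. The first term on the left of (7) averages to $A$. The second averages to $0$, since each $f$ is odd. Both vanish at $\zeta=0$. By Jensen's inequality and (6),
$$A\le2\nu\varepsilon\sqrt{A/p}+2\nu\delta\le A/2+2\nu^2\varepsilon^2/p+2\nu\delta.$$
Rearranging proves the lemma. ∎

## B Proofs in Section 4

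### Proof of Theorem 1

Put $\kappa=d/\mu\ge1$, and let $r=y-x^\top w^*$ be the residual. We have $\mathbb E[xr]=0$ and $\mathbb Er^2+\|w^*\|_H^2=\mathbb Ey^2\le1$. Consequently,
$$\|H^{-1/2}x\|^2\le\kappa,\qquad|r|\le2\sqrt\kappa,\qquad\|w^*\|^2\le1/\mu.$$
The hypotheses of (a) give $n\ge C\kappa(t+\log d)$ and $k\ge d+1+t$.

**1. Sampling error.** Apply Lemma 2(a) to $H^{-1/2}x$. Apply Lemma 2(b) to $r^2-\mathbb Er^2$ with $M=V=4\kappa$, and to $H^{-1/2}xr$ with $M=2\kappa$ and $V=\kappa$. With probability at least $1-\frac34e^{-t}$,
$$\frac H2\preceq\frac1n\sum_ix_ix_i^\top\preceq2H,\qquad\frac1n\sum_ir_i^2\le2,\qquad\Big\|\frac1n\sum_iH^{-1/2}x_ir_i\Big\|\le C\sqrt{\frac{\kappa t}n}. \tag{8}$$

**2. Mixing error.** Fix $D$ satisfying (8). Put
$$\Sigma_n=\tfrac1nD^\top D,\qquad S=\Sigma_n+\lambda I,\qquad\hat\Sigma=\tfrac1n(D^{\rm pub})^\top D^{\rm pub}-\lambda I.$$
The rows $z_1,\dots,z_k$ of $\sqrt{k/n}\,D^{\rm pub}$ are i.i.d. with second moment $S$. Moreover,
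$$\mathbb Ee^{\langle u,z_1\rangle}=e^{\lambda\|u\|^2/2}\prod_i\cosh\big(\langle u,D_i\rangle/\sqrt n\big)\le e^{\|u\|_S^2/2}.$$
We have $\hat\Sigma-\Sigma_n=\frac1k\sum_lz_lz_l^\top-S$. Apply Lemma 2(c) to the vectors $S^{-1/2}z_l$. With probability at least $1-\frac14e^{-t}$, for all $u,u'$,
$$|u^\top(\hat\Sigma-\Sigma_n)u'|\le C\sqrt{(d+t)/k}\;\|u\|_S\|u'\|_S. \tag{9}$$

**3. Regression error.** Let $u=(a,0)$ with $\|a\|_H=1$, and let $v=(-w^*,1)$. By (8),
$$\|u\|_S^2\le2+\lambda/\mu,\qquad\|v\|_S^2=\frac1n\sum_ir_i^2+\lambda(1+\|w^*\|^2)\le2+2\lambda/\mu.$$
For the pairs $(u,u)$ and $(u,v)$, the right side of (9) is therefore at most $C\sqrt{\mathcal E}$.

The first pair gives $a^\top\hat Ha\ge\frac12-C\sqrt{\mathcal E}\ge\frac14$. Hence $\hat H\succeq H/4$. The second pair gives
$$a^\top\hat H(\hat w-w^*)=u^\top\hat\Sigma v\le\frac1n\sum_ia^\top x_ir_i+C\sqrt{\mathcal E}\le C\sqrt{\mathcal E}.$$
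Taking $a$ in the direction of $\hat w-w^*$ yields $\|\hat w-w^*\|_H\le C\sqrt{\mathcal E}$. Since $L(\hat w)-L(w^*)=\|\hat w-w^*\|_H^2$, this proves (a).

For (b), condition (2) implies $\mu n/\tau^2\ge1$, so $\lambda\le2\mu$. Thus
$$\mathcal E\le9\,\frac{(d+t)\tau^2+dt}{\mu n}.$$
A large enough constant in (2) makes this an arbitrarily small multiple of $\mu\beta^2\le1$. Now apply (a). ∎

### Proof of Theorem 2

With $\Lambda$ from Lemma 3, condition (4) ensures
$$\eta T\le\varepsilon/8,\qquad\eta\le1/2,\qquad\eta^2\Lambda^2\le\varepsilon/2.$$

**1. Privacy.** The function $\psi$ takes values in $[-\varepsilon/8,3\varepsilon/8]$. Hence $|q_v(z)+\frac12\|z\|^2|\le n\varepsilon$. As a finite-valued infimum of affine functions, $q_v$ is concave and continuous. So the density is well defined.

Replacing one $v_i$ changes the objective in (3) by at most $\varepsilon/2$ at every $u$. It therefore changes both $q_v(z)$ and $\log\int e^{q_v}$ by at most $\varepsilon/2$. This proves $(\varepsilon,0)$-DP.

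**2. The density relative to a Gaussian.** On input $(\xi_iv_i)_{i\le n}$, substitute $z=g+\eta\sum_i\xi_iv_i$. Since clipping is odd, the objective in (3) becomes
$$\tfrac12\|u\|^2-\langle u,g\rangle-\eta\sum_i\xi_i\operatorname{soft}_T(\langle u,v_i\rangle)+\tfrac\varepsilon4\,\#\{i:|\langle u,v_i\rangle|>T\}. \tag{10}$$
Write $u=g+h$ and $a(h)_i=\operatorname{soft}_T(\langle g+h,v_i\rangle)$. The score then equals $-\frac12\|g\|^2+\Delta(\xi,g)$, where
$$\Delta(\xi,g)=\inf_h\Big\{\tfrac12\|h\|^2-\eta\langle\xi,a(h)\rangle+\tfrac\varepsilon4\|a(h)\|_0\Big\}. \tag{11}$$
Under the mechanism, $g$ thus has density $e^{\Delta(\xi,g)}/\mathcal Z_\xi$ relative to $\mathcal N(0,I)$, for a normalizing constant $\mathcal Z_\xi$.

The last two terms of (10) vanish on $\mathcal K$. Restricting the infimum to $\mathcal K$ and applying Lemma 4 shows that $\mathcal Z_\xi\le e^{\gamma/2}$ for every $\xi$.

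**3. The correction $\Delta$ is usually nonnegative.** Now let $g\sim\mathcal N(0,I)$ be independent of $\xi$. Since $T\ge2\sqrt{\log32}$, we have $(T-1)^2/2\ge T^2/4$. Hence
$$\mathbb P\Big[\max_i|\langle g,v_i\rangle|>T-1\Big]\le2ne^{-T^2/4}=\gamma/4.$$
Fix $g$ outside this event. The functions $\phi_i(r)=\operatorname{soft}_T(\langle g,v_i\rangle+r)$ are 1-Lipschitz and vanish on $[-1,1]$. Suppose that $\xi$ satisfies the conclusion of Lemma 3 for these functions. There are three ranges of $h$.

- If $\|h\|\le1$, then $a(h)=0$.
- If $\|h\|\ge n$, then $\eta\langle\xi,a(h)\rangle\le\eta n\|h\|\le\frac12\|h\|^2$.
- Otherwise, $\eta\langle\xi,a(h)\rangle\le\eta\Lambda\|h\|\sqrt{\|a(h)\|_0}\le\frac12\|h\|^2+\frac\varepsilon4\|a(h)\|_0$.

In each range the objective in (11) is nonnegative. Therefore $\mathbb P_{\xi,g}[\Delta\ge0]\ge1-\gamma/2$.

**4. Total variation.** Total variation is unchanged by the common shift and scaling. Steps 2 and 3 give
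$$1-\mathbb E_\xi\operatorname{TV}=\mathbb E_{\xi,g}\min\{1,e^{\Delta}/\mathcal Z_\xi\}\ge e^{-\gamma/2}(1-\gamma/2)\ge1-\gamma.\qquad∎$$

### Proof of Corollary 1

For fixed $B$, each $v_i$ has Frobenius norm at most one and depends only on row $i$. Privacy follows from Theorem 2.

Next fix $D$, and note that $\sqrt{d_{\max}}\sum_iv_i=BD^j/\sqrt k$. Multiplying the columns of $B$ by independent signs $\xi_i$ preserves the law of $B$ and replaces $v_i$ by $\xi_iv_i$. By Theorem 2, the releases of party $j$ in the two algorithms are within total variation $\gamma$, on average over $B$.

Given $(B,D)$, the parties act independently. The joint releases are therefore within $m\gamma=e^{-t}$. The training steps are identical, so the failure probability grows by at most $e^{-t}$. ∎

## C Proofs in Section 5

### Proof of Theorem 3

Call the private party party 1 and its release $Z$. Set $\nu=8\mu\le1/4$, $\alpha=12\beta\le1$ and $p'=d-p$.

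We use the Bretagnolle–Huber inequality, $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$ (Tsybakov, 2009, Lemma 2.6). Suppose two members of $\mathfrak P_\mu$ have minimizers more than $2\beta$ apart. By (1), the corresponding laws of the learner's observations must satisfy
$$\mathrm{KL}\ge t-\log4\ge t/2. \tag{12}$$

**1. Latent variables.** The instances are indexed by $J\in[p]$ and $\theta\in\{\pm1\}^r$, as follows.

- If $p'\le p$, let $r=p$ and let $U$ be one uniform sign. Set $f(\zeta)=\operatorname{sgn}\langle\theta,\zeta\rangle$ and $g(U)=U$. The index $J$ is unused.
- If $p'>p$, let $r=p'-1$ and let $U$ be uniform on $\{\pm1\}^r$. Set $f(\zeta)=\zeta_J$ and $g(U)=\operatorname{sgn}\langle\theta,U\rangle$.

In both cases $r\ge d/3$. Give $(\zeta,U)$ the density $1+\alpha f(\zeta)g(U)$ relative to the product of $\pi_\nu$ and the uniform law. Since $f$ and $g$ are odd, both marginals are unchanged. Let $\omega=(\omega_0,\dots,\omega_p)$ be further independent uniform signs.

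Put $\vartheta=\alpha b_r\theta$, so that $\alpha/\sqrt2\le\|\vartheta\|\le1$. If $p'\le p$, then $\mathbb E[\zeta U]=\nu\vartheta$. If $p'>p$, then $\mathbb E[\zeta_lU]=\nu\vartheta\,\mathbf 1\{l=J\}$. The second-moment matrix of $(\zeta/\sqrt\nu,U,\omega)$ therefore differs from $I$ by at most $\sqrt\nu\le1/2$ in operator norm.

**2. The regression instances.** The features of party 1 are listed first. Put $\chi=1-\nu\|\vartheta\|^2\in[0,1]$.

*Case $p'=0$.* Take $x=\zeta$ and $y=U$. Since $m\ge2$, the label belongs to another party. Here $w^*=\vartheta$.

*Case $1\le p'\le p$.* Take
$$x=\big(\zeta,\ \sqrt\nu(\omega_0+U),\ \omega_1,\dots,\omega_{p'-1}\big),\qquad y=\omega_0.$$
Replacing feature $p+1$ by $F=\omega_0+U-\langle\vartheta,\zeta\rangle$ preserves the span of the features. Both $F$ and $y$ are orthogonal in $L^2$ to the remaining features, and $\mathbb EF^2=1+\chi$. The projection of $y$ onto the span is thus $F/(1+\chi)$. The coefficient vector on $\zeta$ is $-\vartheta/(1+\chi)$.

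*Case $p'>p$.* Take
$$x=\Big(\tfrac12\big(\zeta+\sqrt\nu\,(\omega_1,\dots,\omega_p)\big),\ \sqrt\nu(\omega_0+\omega_J),\ \sqrt\nu\,U\Big),\qquad y=\omega_0.$$
Replace features $p+1$ and $J$ by
$$F_1=\omega_0+\omega_J,\qquad F_2=\omega_J+\zeta_J/\sqrt\nu-\langle\vartheta,\sqrt\nu\,U\rangle.$$
This preserves the span, and $F_1,F_2,y$ are orthogonal to the remaining features. We have
$$\mathbb EF_1^2=2,\quad\mathbb EF_1F_2=1,\quad\mathbb EF_2^2=1+\chi,\quad\mathbb EyF_1=1,\quad\mathbb EyF_2=0.$$
The projection of $y$ is thus $((1+\chi)F_1-F_2)/(1+2\chi)$. The coefficient vector on $\sqrt\nu\,U$ is $\vartheta/(1+2\chi)$.

All attributes lie in $[-1,1]$. To bound $H$, expand $a^\top x$ in the variables $(\zeta/\sqrt\nu,U,\omega)$. Each feature contains a variable that appears in no other feature, with coefficient at least $\sqrt\nu/2$. By Step 1,
$$\mathbb E(a^\top x)^2\ge\tfrac12\cdot\tfrac\nu4\|a\|^2=\mu\|a\|^2.$$
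All the instances therefore lie in $\mathfrak P_\mu$.

In each case, a fixed block of $r$ coordinates of $w^*$ equals $\rho\theta/\sqrt r$. The scalar $\rho$ does not depend on $(\theta,J)$, and $\rho^2\ge\alpha^2/18=8\beta^2$. The same construction with $\alpha=0$ gives a member of $\mathfrak P_\mu$ for which this block is zero.

**3. The information bound.** Superscripts now index rows. The row of party 1, including the label if it holds it, is a fixed function of $(\zeta,\omega)$. The other parties' rows are functions of $(U,\omega,J)$. We may therefore give the learner $J$, $U^{(1:n)}$ and $V=(B,\omega^{(1:n)},Z)$.

Let $P_{\theta,J}$ be the law of $(V,U^{(1:n)})$. Its two marginals do not depend on $(\alpha,\theta,J)$, and their product $P_0$ is the law at $\alpha=0$. Put $W_i=(V,\zeta^{(-i)})$, where $\zeta^{(-i)}$ collects all rows but the $i$th. For fixed $(\theta,J)$, the chain rule and independence of the rows give
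$$\mathrm{KL}(P_{\theta,J}\|P_0)=I(V;U^{(1:n)})=\sum_iI(V,U^{(<i)};U^{(i)})\le\sum_iI(W_i;U^{(i)}).$$
The inequality holds because, given $\zeta^{(-i)}$, the variables $U^{(<i)}$ are independent of $(V,U^{(i)})$.

Given $\zeta^{(i)}$, the variable $U^{(i)}$ is independent of $W_i$. Its density given $W_i$, relative to the uniform law, is therefore $1+\alpha\,\mathbb E[f(\zeta^{(i)})\mid W_i]\,g$. Bounding KL by the chi-squared divergence yields
$$I(W_i;U^{(i)})\le\alpha^2\,\mathbb E\big(\mathbb E[f(\zeta^{(i)})\mid W_i]\big)^2.$$

Condition on $(B,\omega^{(1:n)},\zeta^{(-i)})$. Then $\zeta^{(i)}\sim\pi_\nu$, and $\zeta^{(i)}\mapsto Z$ is a private mechanism that does not depend on $(\theta,J)$. Take $(\theta,J)$ uniform and apply Lemma 5 with $\delta\le\nu\varepsilon^2/(8p)$. This gives
$$\mathbb E_{\theta,J}\,\mathrm{KL}(P_{\theta,J}\|P_0)\le\mathcal I:=5n\alpha^2\nu^2\varepsilon^2/p. \tag{13}$$

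**4. The privacy term.** Estimate $\theta$ by the signs $\hat\theta$ of the relevant block of $\hat w/\rho$, breaking ties arbitrarily. Each wrong sign contributes at least $8\beta^2/r$ to $\|\hat w-w^*\|^2$. By (1), the expected fraction of wrong signs is at most $1/8+e^{-3}<1/4$.

Let $h_2$ be the binary entropy in nats. By (13), independence of the coordinates of $\theta$, Fano's inequality and concavity of $h_2$,
$$\mathcal I\ge I(\theta;V,U^{(1:n)},J)\ge\sum_{l\le r}I(\theta_l;\hat\theta_l)\ge r\big(\log2-h_2(1/4)\big)\ge\frac r8\ge\frac d{24}.$$

Also, some $(\theta,J)$ has $\mathrm{KL}(P_{\theta,J}\|P_0)\le\mathcal I$. Its minimizer is at distance at least $|\rho|>2\beta$ from that of the instance with $\alpha=0$ and the same $J$. So (12) gives $\mathcal I\ge t/2$. Substituting the values of $\alpha$ and $\nu$ in (13), we obtain
$$n\ge c\,\frac{(d+t)\,p}{\mu^2\varepsilon^2\beta^2}. \tag{14}$$

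**5. The sampling term.** This step holds even if the learner sees all the data. For $u\in[1,2]$, define $\pi\le1/3$ by $\pi/(1-\pi)=u\nu/d$. With probability $\pi$, let $(x,y)=(\mathbf 1,0)$, where $\mathbf 1$ is the all-ones vector. Otherwise let $x$ be uniform on $\{\pm\sqrt\nu\}^d$ and let $y=\operatorname{sgn}\langle\mathbf 1,x\rangle$. Then
$$H=(1-\pi)\nu I+\pi\mathbf 1\mathbf 1^\top\succeq\mu I,\qquad w^*=\frac{b_d}{\sqrt\nu\,(1+u)}\,\mathbf 1.$$

Compare $u=1$ with $u=1+s$, where $s=18\beta\sqrt\nu\le1$. The two minimizers are at distance at least $s/(6\sqrt{2\nu})>2\beta$. Let $\pi$ and $\pi'$ be the corresponding probabilities. By data processing, the KL divergence of the second row distribution from the first is at most
$$\frac{(\pi'-\pi)^2}{\pi(1-\pi)}\le\frac{2s^2\nu}d.$$
By (12), $2ns^2\nu/d\ge t/2$. Hence $n\ge c\,dt/(\mu^2\beta^2)$. Averaging this bound with (14) proves (5). ∎
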